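# Encoded Point Functions Are Hard to Learn Privately, Assuming SXDH or LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Beimel, Nissim and Stemmer characterized the sample complexity of pure private learning by the representation dimension, $\mathrm{RepDim}$. Their main example is the class of point functions, whose dimension is constant and for which they gave an efficient private learner. We ask whether a small dimension, together with an efficient non-private learner, always yields an efficient private learner.

Under either of two standard assumptions, SXDH and LWE, the answer is no even for point functions, once their domain is suitably encoded. We construct classes of pairwise disjoint concepts, hence with $\mathrm{RepDim}<4$, that are learnable online in polynomial time with at most three mistakes. They have no polynomial-time differentially private learner, proper or improper, for constant $\epsilon$ and negligible $\delta$, whatever polynomial number of examples it uses. Earlier separations of efficient private and non-private PAC learning used tools known from obfuscation or multilinear maps.

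Under LWE we also construct, for every $k$, such a class over $\{0,1\}^d$ that does have an efficient private learner, although every efficient learner with constant $\epsilon$ and negligible $\delta$ needs more than $d^k$ examples.

## 1 Introduction

A private learner, in the model of Kasiviswanathan et al. [KLNRS11], receives labeled examples and must output an accurate hypothesis while satisfying differential privacy [DMNS06]. Kasiviswanathan et al. raised two questions about this model: what does privacy cost in examples, and what does it cost in running time?

For pure privacy, Beimel, Nissim and Stemmer [BNS14] answered the first question. At constant accuracy, confidence and privacy, the sample complexity of a class $\mathcal C$ is $\Theta(\mathrm{RepDim}(\mathcal C))$. Their learner draws a set of $e^{O(\mathrm{RepDim}(\mathcal C))}$ hypotheses without looking at the data, and then selects one of them privately. When the dimension is constant there are only constantly many candidates. For point functions they also showed how to draw the set efficiently.

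One might therefore hope that the two questions are linked: an efficiently learnable class whose dimension is small should have an efficient private learner. We show that this fails at the very bottom of the scale, under standard assumptions. Our classes have the same combinatorial structure as point functions. They differ only in the way the points are written down.

### 1.1 Related Work

Beimel, Kasiviswanathan and Nissim [BKN10] first learned point functions privately from a constant number of examples. Feldman and Xiao [FX15] identified $\mathrm{RepDim}$ with one-way communication complexity, up to constants, and bounded it from below by the Littlestone dimension. Under approximate privacy, learnability is equivalent to finite Littlestone dimension [ALMM19, BLM20]. Moran and Yan [MY26] gave a sample bound nearly linear in that dimension, and Dharangutte and Sanyal [DS26] gave a quantitative characterization. These general results place no limit on running time.

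The closest work is that of Bun and Zhandry [BZ16], who gave the first class that is efficiently PAC learnable but not efficiently privately learnable. It consists of encrypted thresholds on an exponentially large domain, so its Littlestone and representation dimensions grow polynomially. It needs order-revealing encryption of a strength known from multilinear maps or indistinguishability obfuscation. Bun, Cohen and Desai [BCD24] obtained a hard class that also has an efficient online learner with a polynomial mistake bound, under assumptions that are roughly those behind obfuscation. To our knowledge, no separation was known from SXDH or LWE alone, and none was known for a class of constant representation dimension. Bun [Bun20] separated private and online learning in the opposite direction.

Hardness of private *data release* follows from traitor tracing [DNRRV09], and is known from weaker assumptions [GKRW18, KMUW18]. Two obstacles arise when one tries to transfer it to learning. The class must be learnable without privacy under every distribution, including distributions on malformed inputs. Also, any decryption key placed in the training points is present in the test point as well.

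We use several known ideas.

- Section 3.2 is the argument behind function-hiding inner-product encryption in dual bases [OT09, BJK15, LV16].
- Switching between two indistinguishable kinds of public parameters follows [GS08, PW08].
- Our first attack combines linear tracing [BSW06], in a form close to [GKRW18], with the second-moment argument of [KMUZ16].
- Sound proofs of well-formedness are used as in [BZ16], and decryption errors are removed as in [DNR04].
- Examples that help to decode other examples go back to Blum [Blu94], and spreading a secret over many examples goes back to [DGR99].

### 1.2 Our Results

Call a class an *encoding of point functions* if its concepts have polynomial-size circuits and no two of them accept the same input. Such a class has VC and Littlestone dimensions at most one, and $\mathrm{RepDim}<4$. Given unlimited time, it can be learned with pure privacy from a constant number of examples. Below, $d$ is the length of a point and $m$ is the number of examples used by the learner.

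**An explicit class from SXDH (Theorem 3.7).** The SXDH assumption says that the decisional Diffie–Hellman problem is hard in both source groups of a pairing. Under this assumption we give an encoding whose points consist of a constant number of group elements. A pairing computation decides whether two points belong to the same concept, so a single positive example suffices for exact learning. Nevertheless, no efficient learner is $(\epsilon,\delta)$-private with $\epsilon=O(\log d)$ and $\delta\le 1/(20m)$. This is tight up to the constant, since $\delta=5/m$ is achieved by publishing a few of the examples.

**A class from LWE (Theorem 4.4).** The attack on the first class uses databases that are consistent with no concept, as the definition of privacy permits. Under LWE we construct a second encoding, efficiently learnable with three mistakes, which is hard even if privacy is required only on consistent databases. Here the bound holds for $\epsilon=O(\log d)$ and $\delta\le 1/(20dm)$.

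**The sample complexity of efficient learners (Theorem 5.1).** One could still hope that $\mathrm{RepDim}$, or at least $\log|\mathcal C|$, controls the sample complexity whenever an efficient private learner exists. Under LWE it does not. For constant $\epsilon$ and negligible $\delta$, the number of examples needed by efficient learners for an encoding of point functions can be polynomial in $d$ and yet exceed any prescribed power of $d$. For these classes $\log|\mathcal C|=O(d)$.

**Open Problem.** Can efficient private and non-private learning be separated using only public-key encryption, or Diffie–Hellman groups without a pairing?

## 2 Preliminaries

**Notation.** All objects are indexed by a security parameter $\lambda$. We write $\mathrm{negl}$ for a quantity of absolute value $\lambda^{-\omega(1)}$, and $\approx$ for computational indistinguishability. Our algorithms are uniform. Our assumptions and lower bounds refer to probabilistic circuits of polynomial size.

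### 2.1 Preliminaries from Privacy

**Definition 2.1** ([DMNS06]). An algorithm $A$ is *$(\epsilon,\delta)$-private* if
$$\Pr[A(S)\in F]\le e^\epsilon\Pr[A(S')\in F]+\delta$$
for every set $F$ and all databases $S,S'$ that differ in one entry. It is *private on consistent databases* if this holds whenever both databases are labeled by one concept of the class under discussion.

For databases that differ in at most $g$ entries, repeated use of the definition gives
$$\Pr[A(S)\in F]\le e^{g\epsilon}\big(\Pr[A(S')\in F]+g\delta\big).\tag{1}$$

### 2.2 Preliminaries from Learning Theory

A class $\mathcal C$ consists of Boolean functions on $X_d=\{0,1\}^d$, where $\lambda\le d\le\mathrm{poly}(\lambda)$. We identify a concept with the set that it accepts.

**Definition 2.2.** A *learner* for $\mathcal C$ receives $m$ independent examples drawn from a distribution $\mathcal D$ and labeled by a concept $c\in\mathcal C$. For every $c$ and $\mathcal D$, with probability at least $3/4$ it outputs a hypothesis $h$ with $\mathrm{error}_{\mathcal D}(c,h)\le1/4$. It is *efficient* if $m$ and its running time are polynomial in $\lambda$ and $h$ is given as a circuit.

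An efficient online learner with a constant mistake bound yields an efficient learner that uses a constant number of examples [Lit89].

If both labels have probability $1/2$ under $\mathcal D$, define
$$\mathrm{adv}(h)=\Pr[h(z)=1\mid c(z)=1]-\Pr[h(z)=1\mid c(z)=0]=1-2\,\mathrm{error}_{\mathcal D}(c,h).$$
The output of a learner then satisfies
$$\mathbb E[\mathrm{adv}(h)]\ge\tfrac34\cdot\tfrac12-\tfrac14=\tfrac18.\tag{2}$$
We also use the fact that, for a random variable $Y\le1$ and $\gamma>0$,
$$\Pr[Y\ge\gamma]\ge\mathbb E[Y]-\gamma.\tag{3}$$

**Observation 2.3.** *If the concepts of $\mathcal C$ are pairwise disjoint, then $\mathrm{RepDim}(\mathcal C)<4$, and $\mathcal C$ has a $(1,0)$-private learner, not necessarily efficient, with $O(1)$ examples.*

*Proof.* Recall that $\mathrm{RepDim}(\mathcal C)\le\ln n$ if there is a random set of at most $n$ hypotheses that, for each $c$ and $\mathcal D$, contains a hypothesis of error at most $1/4$ with probability at least $3/4$. For point functions, $n=\lceil16\ln4\rceil=23$ suffices [BNS14, Claim 7.1].

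Give the concepts distinct names. Map every point to the name of the concept that contains it, or to a spare name if there is none. Each concept is then a point function composed with this map, and we compose the random hypotheses with the same map. The learner is provided by the characterization in [BNS14]. ∎

### 2.3 Preliminaries from Cryptography

**Bilinear groups.** A group generator outputs groups $G_1,G_2,G_T$ of prime order $p\ge2^\lambda$, generators $g_1,g_2$, and a nondegenerate pairing $G_1\times G_2\to G_T$. Membership, equality, the group operations and the pairing are efficiently computable. For a vector $u$ over $\mathbb Z_p$, write $[u]_s=(g_s^{u_1},g_s^{u_2},\dots)$. From $[u]_1$, $[v]_2$ and a scalar $c$, the pairing lets us test whether $\langle u,v\rangle=c$.

The **SXDH assumption** states that for some group generator, for both $s=1,2$, and for uniform $r,w,z\in\mathbb Z_p$,
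$$[(r,w,rw)]_s\approx[(r,w,z)]_s .$$
By a standard hybrid argument, it implies the following. For polynomially many independent uniform scalars $r_i,w_l$, the matrix $[(r_iw_l)_{i,l}]_s$ is indistinguishable from a uniform one.

**Lattices.** By **LWE** we mean the learning with errors assumption with a subexponential modulus-to-noise ratio, as in [GKW18]. It implies pseudorandom generators, pseudorandom functions, and commitments that are binding for all but a negligible fraction of the values of a public random string [Nao91]. We use two further consequences.

**Theorem 2.4** (Traitor tracing [GKW18, GKW19]). *Under LWE there are efficient algorithms $\mathsf{Setup}$, $\mathsf{KeyGen}$, $\mathsf{Enc}$, $\mathsf{Dec}$, $\mathsf{Trace}$ with the following properties, where $(pk,msk)\leftarrow\mathsf{Setup}(1^\lambda)$.*

1. *For every identity $w\in\{0,1\}^\lambda$ and bit $b$, we have $\mathsf{Dec}(\mathsf{KeyGen}(msk,w),\mathsf{Enc}(pk,b))=b$ with probability $1-\mathrm{negl}$.*
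2. *Let $m$ and $1/\gamma$ be polynomials. Suppose an efficient adversary receives $pk$, obtains keys for a set $I$ of at most $m$ identities, and outputs a probabilistic circuit $D$. Call $D$ useful if*
$$\Pr[D(\mathsf{Enc}(pk,1))=1]-\Pr[D(\mathsf{Enc}(pk,0))=1]\ge\gamma .$$
*Given $msk$, $m$, $\gamma$ and oracle access to $D$, algorithm $\mathsf{Trace}$ outputs a set $J$ such that*
$$\Pr[J\not\subseteq I]=\mathrm{negl},\qquad\Pr[J\ne\emptyset]\ge\Pr[D\text{ is useful}]-\mathrm{negl}.$$

We take $\mathsf{Dec}$ and $\mathsf{KeyGen}$ to be deterministic. For $\mathsf{KeyGen}$, derive its coins from $w$ by a pseudorandom function whose key is stored in $msk$. Property 2 is preserved if $\mathsf{Trace}$ is run with $\gamma/2$, because the advantage of $D$ can be estimated by sampling.

**Theorem 2.5** (Non-interactive zero knowledge [PS19, FLS99]). *Under LWE, every NP language has a non-interactive proof system with a common reference string that has the following properties.*

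1. *Honest proofs are always accepted.*
2. *With probability $1-\mathrm{negl}$ over the reference string, no false statement of the prescribed length has an accepted proof.*
3. *An efficient simulator generates a reference string with a trapdoor, and uses the trapdoor to produce proofs without witnesses. An efficient distinguisher that adaptively submits statements with valid witnesses cannot tell the simulator from the real system.*

## 3 A Hard Encoding from Bilinear Groups

We encode $\theta\in\mathbb Z_p$ by the two vectors $(1,\theta)$ and $(-\theta,1)$. The first vector for $\theta$ and the second vector for $\theta'$ have inner product $\theta-\theta'$, which gives an equality test. We then add random masks, change to a secret basis, and publish the result in the exponent.

### 3.1 The Concept Class

Let $e_1,\dots,e_{14}$ be the standard basis of $\mathbb Z_p^{14}$, and let
$$P=\mathrm{span}(e_3,e_5,\dots,e_{13}),\qquad Q=\mathrm{span}(e_4,e_6,\dots,e_{14}).$$
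For an invertible matrix $M$ put $M^*=(M^{-1})^{\mathsf T}$, so that $\langle Mx,M^*y\rangle=\langle x,y\rangle$.

**Definition 3.1.** A *key* $K$ consists of a description of the groups and vectors $[a_0]_1,\dots,[a_6]_1$ and $[a'_0]_2,\dots,[a'_6]_2$ of length 14. It is *sound* if the description is a possible output of the generator and, for some invertible $M$,
$$a_0\in M(e_2+P),\qquad \mathrm{span}(a_1,\dots,a_6)=MP,$$
$$a'_0\in M^*(e_1+Q),\qquad \mathrm{span}(a'_1,\dots,a'_6)=M^*Q.$$
A point $z=(K,[u]_1,[v]_2)$ is *well formed* if
$$\langle u,a'_0\rangle=\langle a_0,v\rangle=1,\qquad\langle u,a'_l\rangle=\langle a_l,v\rangle=0\ \ (1\le l\le6),\qquad\langle u,v\rangle=0 .$$
For $z'=(K',[u']_1,[v']_2)$, let $\mathsf{Test}(z,z')=1$ if both points are well formed, $K=K'$, and $\langle u,v'\rangle=0$. Otherwise let it be $0$. Define
$$\mathcal C_{\rm pair}=\{\mathsf{Test}(z,\cdot): z\text{ is well formed and its key is sound}\}.$$

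The pairing makes $\mathsf{Test}$ efficiently computable.

**Lemma 3.2.** *The class $\mathcal C_{\rm pair}$ is an encoding of point functions, and each concept equals $\mathsf{Test}(z,\cdot)$ for every point $z$ that it accepts.*

*Proof.* Fix a sound key and a matrix $M$ witnessing its soundness. The equations involving the key hold exactly when
$$u\in M(e_1+\theta e_2+P),\qquad v\in M^*(-\theta'e_1+e_2+Q)$$
for some $\theta,\theta'$. In that case $\langle u,v\rangle=\theta-\theta'$. So a well-formed point $z$ has a single value $\theta(z)$, and two well-formed points with this key pass the test exactly when their values agree. Points with different keys never pass. ∎

Thus the class can be learned online with one mistake. Predict $0$ until a positive point $z$ appears, and use $\mathsf{Test}(z,\cdot)$ from then on.

**The hard distribution.** Choose the groups and a uniform invertible $M$. In the following formulas, each occurrence of $\rho$ is a fresh uniform element of $P$, and each occurrence of $\rho'$ is a fresh uniform element of $Q$. The key is given by
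$$a_0=M(e_2+\rho),\quad a_l=M\rho,\quad a'_0=M^*(e_1+\rho'),\quad a'_l=M^*\rho'\qquad(1\le l\le6).$$
To draw an example, choose a uniform label $b\in\{0,1\}$ and set
$$u=M(e_1+be_2+\rho),\qquad v=M^*(-be_1+e_2+\rho').$$
The key is sound with probability $1-O(1/p)$. In that case the labels agree with the concept of value $1$.

### 3.2 Only Inner Products Are Visible

In this subsection $M$ is a uniform invertible matrix. Lists of vectors are produced by an efficient sampler that does not see $M$. The distinguisher may be given the sampler's coins.

**Lemma 3.3.** *Assume SXDH. Suppose the sampler outputs vectors $x_i,y_j\in\mathbb Z_p^{14}$ and a basis of a subspace $W$. Suppose that $e_{13}\in W$, that $W$ is orthogonal to every $y_j$, and that coordinate 13 of every $x_i$ is zero. Then*
$$\Big(([M(x_i+r_ie_{13})]_1)_i,\ ([M^*y_j]_2)_j\Big)\ \approx\ \Big(([M(x_i+w_i)]_1)_i,\ ([M^*y_j]_2)_j\Big),$$
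*where the $r_i\in\mathbb Z_p$ and $w_i\in W$ are independent and uniform. The same holds with the two groups exchanged and $e_{14}$ in place of $e_{13}$.*

*Proof.* Choose a uniform $w\in W$ and put $T=I+(w-e_{13})e_{13}^{\mathsf T}$. The determinant of $T$ is coordinate 13 of $w$, which is nonzero with probability $1-1/p$. We have
$$Tx_i=x_i,\qquad Te_{13}=w,\qquad T^{\mathsf T}y_j=y_j .$$
When $T$ is invertible, $MT$ has the same distribution as $M$. So the left-hand side is within statistical distance $1/p$ of
$$\Big(([M(x_i+r_iw)]_1)_i,\ ([M^*y_j]_2)_j\Big).$$
Write $w$ in the given basis of $W$. By SXDH, $([r_iw]_1)_i\approx([w_i]_1)_i$. A reduction that chooses $M$ itself can compute everything else. The second statement is symmetric, because $M^*$ is uniform and $(M^*)^*=M$. ∎

For $x,y\in\mathbb Z_p^6$, define the randomized encodings
$$\mathsf L(x)=[M(x,0^6,r,0)]_1,\qquad\mathsf R(y)=[M^*(y,0^6,0,s)]_2,$$
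where $r$ and $s$ are fresh uniform scalars at every use.

**Lemma 3.4.** *Assume SXDH. If the sampler outputs $x_i,y_j,x'_i,y'_j\in\mathbb Z_p^6$ with $\langle x_i,y_j\rangle=\langle x'_i,y'_j\rangle$ for all $i,j$, then*
$$\big((\mathsf L(x_i))_i,(\mathsf R(y_j))_j\big)\approx\big((\mathsf L(x'_i))_i,(\mathsf R(y'_j))_j\big).$$

*Proof.* Consider four hybrids. The table shows the vectors before multiplication by $M$ and $M^*$.

| Hybrid | Vectors in $G_1$ | Vectors in $G_2$ |
|---|---|---|
| 0 | $(x_i,0,r_i,0)$ | $(y_j,0,0,s_j)$ |
| 1 | $(x_i,x'_i,r_i,0)$ | $(y_j,0,0,s_j)$ |
| 2 | $(x_i,x'_i,r_i,0)$ | $(0,y'_j,0,s_j)$ |
| 3 | $(0,x'_i,r_i,0)$ | $(0,y'_j,0,s_j)$ |

In each step only one side changes. Let $W$ be the orthogonal complement of the vectors on the other side. Every change lies in $W$; in the middle step this is the hypothesis on inner products. Also, $W$ contains $e_{13}$ when the $G_1$ side changes, and $e_{14}$ when the $G_2$ side changes.

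Apply Lemma 3.3 with this $W$ to both hybrids of the step. The two resulting distributions are identical, because each altered vector becomes uniform in the same coset of $W$.

Finally, exchanging the two blocks of length six does not change the distribution of $M$. So Hybrid 3 is distributed as the encoding of the primed vectors. ∎

### 3.3 From a Learner to a Violation of Privacy

Write $\mathbb Z_p^6$ as three blocks of length two, and let $f_1=(1,0)$ and $f_2=(0,1)$. The *false key* consists of

- $\mathsf L(f_2,0,0)$ and six samples of $\mathsf L(0)$, in $G_1$;
- $\mathsf R(f_1,0,0)$ and six samples of $\mathsf R(0)$, in $G_2$.

This key is not sound, and it leaves room for extra information in each point. All points below carry one common false key.

An *example with label $b$ and mark $c\in\{0,1\}^2$* has the vectors
$$\mathsf L\big((1,b),-c,0\big),\qquad\mathsf R\big((-b,1),0,c\big).$$
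A *probe of type $t\in\{1,2\}$* has the vectors
$$\mathsf L\big((1,0),0,f_t\big),\qquad\mathsf R\big((0,1),f_t,0\big).$$

All examples and probes have the same inner products with the key. The remaining inner products are as follows.

| $G_1$ vector | $G_2$ vector | Inner product |
|---|---|---|
| example $(b,c)$ | example $(b',c')$ | $b-b'$ |
| example $(b,c)$ | probe of type $t$ | $b-c_t$ |
| probe of type $t$ | example $(b,c)$ | $c_t-b$ |
| any probe | any probe | $0$ |

So marks have no effect on inner products within a database. From the viewpoint of an example with mark $c$, a probe of type $t$ behaves like a point with label $c_t$.

**Lemma 3.5.** *Assume SXDH. Let $A$ be an efficient algorithm that, on $m$ examples from the hard distribution, outputs a circuit $h$ with $\mathbb E[\mathrm{adv}(h)]\ge1/8-\mathrm{negl}$. For $0\le j\le m$, run $A$ on examples with the false key and uniform labels, where example $i$ has mark $(\mathbf 1[i\le j],0)$. Let $q_j$ be the probability that its output accepts a fresh probe of type 1. Then*
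$$q_m-q_0\ge1/8-\mathrm{negl}.$$

*Proof.* Consider the key, the training examples and one test point of label $\beta$, all from the hard distribution. By Lemma 3.3 with $W=P$, we may replace each mask $\rho$ by a fresh uniform multiple of $e_{13}$. By the same lemma with $W=Q$, we may then replace each $\rho'$ by a fresh uniform multiple of $e_{14}$. We now have the false key, and all points have mark $(0,0)$.

Next give every training example the mark $(\beta,0)$, and replace the test point by a probe of type 1. By the table, no inner product changes, so Lemma 3.4 applies. Hence the original test point is accepted with probability $q_m\pm\mathrm{negl}$ if $\beta=1$, and $q_0\pm\mathrm{negl}$ if $\beta=0$. ∎

**Lemma 3.6.** *Assume SXDH. For all large $\lambda$, an algorithm $A$ as in Lemma 3.5 is not $(\epsilon,\delta)$-private if $\epsilon=O(\log\lambda)$ and $\delta\le1/(20m)$.*

*Proof.* Choose $M$, a false key, uniform labels and a uniform $j\in\{1,\dots,m\}$. Let $S$ be the database in which example $i$ has mark
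$$(\mathbf 1[i\le j],\ \mathbf 1[i<j]).$$
Obtain $S'$ from $S$ by changing the mark of example $j$ from $(1,0)$ to $(1,1)$. For a hypothesis $h$, let
$$\Delta(h)=\Pr[h\text{ accepts a probe of type }1]-\Pr[h\text{ accepts a probe of type }2].$$
Here $M$ and the key are fixed, and the probabilities are over the probe's two random scalars.

*The database $S$.* The inner products of a database with one probe of type $t$ involve only coordinate $t$ of the marks. By Lemma 3.4, therefore, $A(S)$ accepts a probe of type 1 with probability $\mathbb E_j[q_j]\pm\mathrm{negl}$. It accepts a probe of type 2 with probability $\mathbb E_j[q_{j-1}]\pm\mathrm{negl}$. The difference telescopes, and Lemma 3.5 gives $\mathbb E[\Delta(A(S))]\ge1/(8m)-\mathrm{negl}$. By (3),
$$\Pr\Big[\Delta(A(S))\ge\frac1{16m}\Big]\ge\frac1{16m}-\mathrm{negl}.\tag{4}$$

*The database $S'$.* Every mark in $S'$ has two equal coordinates. Consider $S'$ together with two fresh probes of types $t$ and $t'$. None of the inner products depends on $t$ or $t'$. Let $\pi_{tt'}$ be the probability that $A(S')$ accepts both probes. By Lemma 3.4, these four numbers differ negligibly. Therefore
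$$\mathbb E\big[\Delta(A(S'))^2\big]=\pi_{11}-\pi_{12}-\pi_{21}+\pi_{22}=\mathrm{negl}.$$
Since $m$ is polynomial, Markov's inequality gives
$$\Pr\Big[\Delta(A(S'))\ge\frac1{16m}\Big]=\mathrm{negl}.\tag{5}$$

Fix all the randomness except the coins of $A$. Then $S$ and $S'$ are fixed neighboring databases, and $\{h:\Delta(h)\ge1/(16m)\}$ is a fixed set. Apply Definition 2.1 and average over the fixed randomness. By (4) and (5), privacy would give
$$\frac1{16m}-\mathrm{negl}\le e^\epsilon\cdot\mathrm{negl}+\frac1{20m},$$
which is false for large $\lambda$. ∎

**Theorem 3.7.** *The class $\mathcal C_{\rm pair}$ is an encoding of point functions and has an efficient online learner that makes at most one mistake. Assuming SXDH, it has no efficient $(\epsilon,\delta)$-private learner with $\epsilon=O(\log d)$ and $\delta\le1/(20m)$, where $m$ is the learner's sample size.*

*Proof.* Combine Lemma 3.2, inequality (2) and Lemma 3.6. ∎

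**Remark 3.8.** The bound on $\delta$ is optimal up to a constant factor. Choose five of the $m$ examples at random. Output $\mathsf{Test}(z,\cdot)$ if one of them is a positive point $z$, and the zero function otherwise. This algorithm is $(0,5/m)$-private, and it is a learner because $(3/4)^5<1/4$.

## 4 A Hard Encoding from Lattices

We now construct a class for which the attack uses only consistent databases. Each point carries both decryption keys and encryptions of its label. Two devices deal with the obstacles mentioned in Section 1.1.

First, a tag determines the systems for which a point has keys, and the point has ciphertexts only for the other systems. Points with different tags can then decrypt each other, while no point can decrypt itself.

Second, a point may have arbitrary ciphertexts, provided that it carries a share of the labeling secret. A hypothesis sees only one such point at a time, and one share reveals nothing. A learner that errs on two such points recovers the secret.

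### 4.1 The Concept Class

The construction has a parameter $q\le2^\lambda$, the number of identities in use. We regard $\{1,\dots,q\}$ as a subset of $\{0,1\}^\lambda$. Put
$$\ell=\lambda+1,\qquad R=4\lambda+1,\qquad N=2\ell R,$$
and identify $\{0,1\}^\ell$ with the field $\mathbb F=\mathbb F_{2^\ell}$. A *slot* is a pair $(l,\beta)\in\{1,\dots,\ell\}\times\{0,1\}$.

**Parameters.** Generate $N$ independent tracing systems $(pk_i,msk_i)$, and assign $R$ of them to each slot. Choose uniform $\kappa,\mu\in\mathbb F$. Let $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ be a pseudorandom function. For a *tag* $\tau=(r,\beta)\in\{0,1\}^\lambda\times\{0,1\}$, define
$$\mathrm{bit}(\tau)=\beta\oplus F_\kappa(r).$$
Let $G$ be a pseudorandom generator that stretches a $\lambda$-bit seed to one block of encryption coins for each of the $N$ systems. Choose a uniform string $\rho$ of that length, and put $\mathrm{coins}(s)=G(s)\oplus\rho$.

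The public parameters $pp$ consist of the keys $pk_i$, the string $\rho$, a reference string for the proof system, and a commitment (with its public string) to
$$\Sigma=(msk_1,\dots,msk_N,\kappa,\mu).$$

**Points.** A point has the form
$$z=(pp,\ w,\ \tau,\ \mathit{keys},\ \mathit{ciphertexts},\ \sigma,\ \pi),$$
where $w$ is an identity, $\tau$ is a tag and $\sigma\in\mathbb F$. For each $l$, the point has keys for the $R$ systems of slot $(l,\tau_l)$; we call these $R$ keys a *bundle*. It has ciphertexts for the $R$ systems of slot $(l,1-\tau_l)$.

The string $\pi$ is a proof of the following NP statement. The commitment opens to some $\Sigma$ for which each key in the point equals $\mathsf{KeyGen}(msk_i,w)$, and at least one of these conditions holds:

* **(a)** for some seed $s$, every ciphertext is the encryption of $\mathrm{bit}(\tau)$ with the corresponding block of $\mathrm{coins}(s)$;
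* **(b)** $\sigma=\kappa+\mu\tau$.

The point is *admissible* if $w\in\{1,\dots,q\}$ and $\pi$ is accepted. Its length $d$ is a polynomial in $\lambda$ that does not depend on $q$, and $d\ge N$.

**Definition 4.1.** Parameters produced as above are *good* if the following hold.

1. The commitment is binding.
2. No false statement has an accepted proof.
3. For every slot, identity $w$, seed $s$ and bit $b$, encrypting $b$ in the systems of the slot with $\mathrm{coins}(s)$ and decrypting with the bundle of $w$ gives majority value $b$.

For good $pp$, the concept $c_{pp}$ accepts the admissible points that have parameters $pp$ and $\mathrm{bit}(\tau)=1$. Let $\mathcal C_q$ be the class of these concepts.

**Lemma 4.2.** *The parameters are good with probability $1-\mathrm{negl}$. The class $\mathcal C_q$ is an encoding of point functions, and it has an efficient online learner that makes at most three mistakes.*

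*Proof.* Conditions 1 and 2 fail with negligible probability. For condition 3, fix the slot, $w$, $s$ and $b$. Since $\rho$ is uniform, the $R$ encryptions use independent uniform coins. So the decryptions fail independently, each with probability at most $1/16$ for large $\lambda$. The majority fails with probability at most $2^R16^{-R/2}=2^{-R}$. A union bound over the $4\ell\,2^{2\lambda}$ choices proves the first claim.

Different concepts have different parameters, so they are disjoint. Each can be evaluated efficiently from $pp$ and $\kappa$.

The online learner predicts $0$ until its first mistake. That mistake is on a positive point $z_1$, which reveals $pp$ and carries correct keys. From then on it predicts as follows.

- If the point is inadmissible or has other parameters, predict $0$.
- If its tag equals the tag of an earlier mistake, copy the label of that mistake.
- Otherwise its tag differs from that of $z_1$ in some position. Then $z_1$ has a bundle for a slot in which the new point has ciphertexts. Decrypt them and predict the majority.

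These predictions are correct on every point that satisfies (a). So the second and third mistakes, if they occur, are on points that satisfy (b) and have distinct tags. The two equations $\sigma=\kappa+\mu\tau$ then determine $\kappa$, and the learner switches to $c_{pp}$. ∎

**The hard distribution.** Generate $pp$. To draw an example, choose $b$, $r$, $s$, $\sigma$ and $w\in\{1,\dots,q\}$ uniformly and independently. Set $\tau=(r,F_\kappa(r)\oplus b)$. Compute the keys, encrypt $b$ using $\mathrm{coins}(s)$, and prove the statement using (a). When $pp$ is good, the label of this point is $b$.

### 4.2 Tracing a Hypothesis

A *probe* is a point with a uniform identity in $\{1,\dots,q\}$, a uniform tag, correct keys, and $\sigma=\kappa+\mu\tau$. Its proof uses (b), so we are free to choose its ciphertexts.

Given a hypothesis $h$ and a system $i\in\{1,\dots,N\}$, define a decoder $D_i$.

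> **Decoder $D_i$, on input a ciphertext $ct$.**
> 1. Choose the identity and tag of a probe. If the tag calls for a key of system $i$, output $0$.
> 2. Use $ct$ as the ciphertext of system $i$. Wherever the tag calls for a ciphertext of a system $i'\ne i$, use a fresh encryption of $\mathbf 1[i'>i]$.
> 3. Complete the probe and output the value of $h$ on it.

Now fix an efficient learner $A$ for $\mathcal C_q$ with sample size $m$, and consider the following experiment.

> 1. Generate $pp$, and draw a database $S$ of $m$ examples from the hard distribution.
> 2. Let $w^*$ be the identity of a uniformly chosen entry. Obtain $S'$ by replacing every entry with identity $w^*$ by a fixed inadmissible point labeled $0$.
> 3. Run $A$ on $S$, or on $S'$, to obtain $h$.
> 4. Choose $i\in\{1,\dots,N\}$ uniformly. Run $\mathsf{Trace}$ for system $i$ on $D_i$, with $\gamma=1/(16N)$. *Accuse* if its output contains $w^*$.

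When $pp$ is good, both databases are labeled by $c_{pp}$.

**Lemma 4.3.** *Assume LWE. The probability of accusing is at least $1/(16Nm)-\mathrm{negl}$ when $A$ is run on $S$. It is negligible when $A$ is run on $S'$.*

*Proof.* The experiment is efficient, and it proves only statements for which it has witnesses. We may therefore make three changes, in this order, each with a negligible effect.

1. Simulate the reference string and all proofs.
2. Commit to zeros in place of $\Sigma$. The opening is no longer used.
3. Replace $\mathrm{coins}(s)$ in each example by uniform coins. The seeds are no longer used elsewhere.

We analyze the resulting experiment. The same changes apply to the experiment that measures the advantage of $h=A(S)$ on a fresh example. So, by (2), the expected advantage is still at least $1/8-\mathrm{negl}$.

*Replacing the test example by a probe.* The training data are now independent of $\mu$, and depend on $\kappa$ only through values of $F_\kappa$. The string $r$ in the test example is new, except with negligible probability. By pseudorandomness, we can replace its tag by a uniform one. Next, for $\tau\ne0$, the value $\kappa+\mu\tau$ is uniform and independent of everything else in this experiment. So we can also replace the test example's $\sigma$ by this value. A test example of label $b$ has now become a probe all of whose ciphertexts encrypt $b$.

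For $0\le i\le N$, let $p_i$ be the probability that $h$ accepts a probe whose ciphertexts encrypt $0$ in systems $1,\dots,i$ and $1$ in the others. We have shown that
$$\mathbb E[p_0-p_N]\ge1/8-\mathrm{negl}.$$
Tags that call for a key of system $i$ contribute equally to $p_{i-1}$ and $p_i$. Hence
$$\Pr[D_i(\mathsf{Enc}(pk_i,1))=1]-\Pr[D_i(\mathsf{Enc}(pk_i,0))=1]=p_{i-1}-p_i .$$
For uniform $i$, this has expectation at least $1/(8N)-\mathrm{negl}$. By (3), $D_i$ is useful with probability at least $1/(16N)-\mathrm{negl}$.

*Applying the tracing guarantee.* An adversary against system $i$ can prepare either database, run $A$, and output $D_i$. It generates all the other secrets itself. It requests keys of system $i$ only for identities that appear in the database given to $A$. The decoder needs no such key, because of its first step, and its proofs are simulated. So Theorem 2.4 applies.

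On $S$, with probability at least $1/(16N)-\mathrm{negl}$, the output of $\mathsf{Trace}$ contains the identity of some entry. The entry that defines $w^*$ was chosen independently, which gives the first claim. On $S'$, no key for $w^*$ is requested, which gives the second. ∎

**Theorem 4.4.** *Assume LWE, and let $q=2^\lambda$. The class $\mathcal C_q$ is an encoding of point functions and has an efficient online learner that makes at most three mistakes. It has no efficient learner that is $(\epsilon,\delta)$-private, even only on consistent databases, with $\epsilon=O(\log d)$ and $\delta\le1/(20dm)$.*

*Proof.* The first claim is Lemma 4.2. For the second, note that except with negligible probability, $pp$ is good and the identities in $S$ are distinct. Then $S$ and $S'$ are consistent neighboring databases. Once they and the secrets are fixed, the accusation is a randomized function of $h$. Privacy and Lemma 4.3 would give
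$$\frac1{16Nm}-\mathrm{negl}\le e^\epsilon\cdot\mathrm{negl}+\delta .$$
Since $N\le d$, this is false for large $\lambda$. ∎

## 5 Extensions

### 5.1 The Sample Complexity of Efficient Private Learners

If $q$ is polynomial, a large enough sample contains repeated keys, and these can be released privately. The sample complexity of efficient learners is then governed by $q$, which we can choose independently of $d$.

**Theorem 5.1.** *Assume LWE, and let $q=q(\lambda)$ be a polynomial.*

1. *The class $\mathcal C_q$ has an efficient $(1,2^{-\lambda})$-private learner with $O(q\lambda^3)$ examples.*
2. *For constant $\epsilon$ and negligible $\delta$, every efficient $(\epsilon,\delta)$-private learner for $\mathcal C_q$ uses more than $q$ examples, for all large $\lambda$.*

Taking $q=d^k$ gives the statement in the abstract.

*Proof of the lower bound.* Suppose $m\le q$, and put $g=\lceil\log_2\lambda\rceil$. In the experiment of Section 4.2, the probability that at least $g$ other entries share the identity $w^*$ is at most
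$$\binom mg q^{-g}\le\frac1{g!}=\mathrm{negl}.$$
Outside this event, $S$ and $S'$ differ in at most $g$ entries. By (1) and Lemma 4.3,
$$\frac1{16Nm}-\mathrm{negl}\le e^{g\epsilon}(\mathrm{negl}+g\delta)=\mathrm{negl},$$
a contradiction. ∎

For the upper bound we use private histograms [KKMN09, BNS16]. Given a list of strings, this efficient $(\epsilon',\delta')$-private algorithm releases only strings that occur in the list. Each string that occurs at least $T=O(\log(1/\delta')/\epsilon')$ times is released with probability at least $1-\delta'$.

*Proof of the upper bound.* On the first half of the sample, run $\ell+3$ histograms with $\epsilon'=1/(\ell+3)$ and $\delta'=2^{-\lambda}/(\ell+3)$. Thus $T=O(\lambda^2)$. The histograms receive the following strings.

- One receives $pp$ from each positive example.
- One receives $(pp,\tau,\text{label})$ from each admissible example.
- For each position $l$, one receives $pp$, the slot $(l,\tau_l)$ and its bundle from each admissible example.
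- For the last, split the examples into disjoint pairs. Each pair with distinct tags contributes the value of $\kappa$ that solves its two equations $\sigma=\kappa+\mu\tau$.

Form a list of candidate hypotheses, starting with the zero function. If the first histogram releases a unique $pp$, add for each released $\kappa$ the function that $pp$ and $\kappa$ define in Definition 4.1.

In that case also add the following hypothesis $h_0$, which uses only released strings that carry this $pp$. On an admissible point with parameters $pp$, it outputs the released label of the tag, if there is one. Failing that, it decrypts with a suitable released bundle, if there is one. In all other cases it outputs $0$.

Finally, use the exponential mechanism [MT07] with privacy parameter $1$ on the second half of the sample to select a candidate. The whole algorithm is efficient and $(1,2^{-\lambda})$-private.

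For accuracy, take $m=C\ell qT=O(q\lambda^3)$ with a large constant $C$. If the positive points have mass below $1/16$, the zero function is accurate. Otherwise consider the admissible points with the target parameters, and let $B$ be the set of those that violate (a). By Chernoff bounds, with probability $1-o(1)$ the histograms release all of the following:

- the target $pp$;
- every tag of mass at least $1/16$, with its label;
- a bundle for every slot whose keys are carried by points of total mass at least $1/(16\ell)$, since a slot has at most $q$ bundles;
- the true $\kappa$, provided that two independent points lie in $B$ and have distinct tags with probability at least $10^{-3}$.

If the last proviso holds, the target concept is a candidate. Suppose it fails. Then the mass of $B$ outside its most likely tag is at most $\sqrt{10^{-3}}<0.032$. That tag is either released or has mass below $1/16$. So the errors of $h_0$ on $B$ have mass below $0.032+1/16$.

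Any other error of $h_0$ is on a point whose tag is unreleased and for which no suitable bundle was released. Let $\tau$ be such a tag. The keys of each slot $(l,1-\tau_l)$ are carried by mass below $1/(16\ell)$. So all tags other than $\tau$ together have mass below $1/16$. The tag $\tau$ itself also has mass below $1/16$. In total, $h_0$ has error below $0.032+3/16<0.22$.

There are at most $m+2$ candidates. By Hoeffding's bound and the guarantee of the exponential mechanism, with probability $1-o(1)$ the selected candidate has error within $0.03$ of the best one. ∎

### 5.2 Private Data Release

Private histograms rely on equal items being represented by equal strings. Our first construction shows that an efficient equality test is not a substitute for this.

**Corollary 5.2.** *Assume SXDH. Let $m\ge128$ be polynomially bounded, $\epsilon=O(\log d)$ and $\delta\le1/(20m)$. No efficient $(\epsilon,\delta)$-private algorithm maps every database $(z_1,\dots,z_m)$ to a circuit $E$ such that, with probability at least $7/8$,*
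$$\Big|E(z)-\frac1m\sum_{i=1}^m\mathsf{Test}(z,z_i)\Big|\le\frac1{10}$$
*for all well-formed $z$ with a sound key.*

*Proof.* Given examples from the hard distribution of Section 3.1, replace each negative one by a fixed string that is not well formed, and run the algorithm. Output $h(z)=\mathbf 1[E(z)\ge1/4]$. This procedure is $(\epsilon,\delta)$-private.

By Chebyshev's inequality, at least $3m/8$ of the examples are positive with probability at least $1-16/m\ge7/8$. If this happens, the key is sound, and $E$ is accurate, then $h$ has error zero. Hence $\mathbb E[\mathrm{adv}(h)]\ge1/2-\mathrm{negl}$, contradicting Lemma 3.6. ∎
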